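# INDEPENDENT CONSTRAINTS, RISK AVERSION, AND THE COMPLEXITY OF CERTAINTY EQUIVALENT PENALTIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal and Teboulle attached two penalty functions to a program with stochastic constraints. For exponential utility and independent constraints, both split into one-dimensional problems. We determine how far the resulting tractability extends, for independent right-hand sides with finite supports and with accuracy measured in bits. Suppose that marginal utility ranges over $(0,\infty)$ and that the risk aversion $r$ is positive, continuous and semialgebraic over the rationals. Both penalties are computable in polynomial time if $r$ is analytic and either wealth is bounded below or $|t|r(t)\to\infty$ as $t\to-\infty$. In every other case both are #P-hard. If $r$ is analytic and of order $|t|^{\beta-1}$ at $-\infty$, with $0<\beta\le1$, the best exponent in the running time is $\Theta(1/\beta)$ under the Exponential Time Hypothesis.

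## KEY WORDS

Stochastic Programming; Penalty Functions; Optimized Certainty Equivalent; Risk Aversion; #P-Hardness

## 1. INTRODUCTION

Let $b_1,\dots,b_m$ be independent random variables, and take the program

$$\text{(SP-RHS)}\qquad \inf\{g_0(x):\ g(x)\ge b\}.$$

Ben-Tal and Teboulle [1985] make it deterministic by adding to $g_0(x)$ a penalty, evaluated at $z=g(x)$ and built from a concave utility $u$. Their first penalty uses the classical certainty equivalent:

$$P_u(z)=\sup_{y\ge0}\,u^{-1}Eu\big(y^T(b-z)\big).\tag{1}$$

The second uses their new certainty equivalent $S(X)=\sup_\eta\{\eta+Eu(X-\eta)\}$, now called the optimized certainty equivalent:

$$\Pi_u(z)=\sup_{y\ge0}\{w(y)-y^Tz\},\qquad w(y)=S(y^Tb).\tag{2}$$

The expectations run over exponentially many scenarios. For exponential utility this does no harm, since by their Theorem 3 the penalty is a sum of $m$ one-dimensional penalties. They carry the duality theory of the exponential case over to other utilities. We ask how far its tractability can be carried.

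The answer is stated in terms of the risk aversion $r=-u''/u'$. Let the $b_i$ have finite supports, let $u'$ range over $(0,\infty)$, and let $r$ be positive, continuous and semialgebraic over the rationals. We prove that both penalties can be computed to any requested number of bits in polynomial time when

(i) $r$ is analytic, and

(ii) the domain of $u$ is a half-line, or $|t|r(t)\to\infty$ as $t\to-\infty$,

and that both are #P-hard when (i) or (ii) fails. Thus the logarithm is tractable, while the bounded, analytic, strictly concave utility

$$u(t)=t+\tfrac23\big(1+t^3-(1+t^2)^{3/2}\big)$$

is hard. Under the Exponential Time Hypothesis (ETH) we also find, up to a constant factor, the rate at which the exponent of the running time blows up near the boundary of (ii).

Hardness is known in stochastic programming for piecewise linear recourse; see Dyer and Stougie [2006], Hanasusanto, Kuhn and Wiesemann [2016], and Buchheim [2026]. Two results are closer to ours. Gopalan, Nisan and Roughgarden [2015] show that membership in the Chow polytope is #P-hard. That problem is closely related to the finiteness of (2) for a piecewise linear utility. Van den Broeck et al. [2020] prove hardness for the expected logistic function of an independent sum. That function is analytic, but becomes a step after rescaling. On the algorithmic side, Li and Deshpande [2010] approximate utilities by sums of exponentials, and Drapeau, Kupper and Papapantoleon [2012] compute $S$ by Fourier methods. The contrast between smooth and analytic data is familiar in the complexity of integration (see Kawamura et al. [2015]). We know of no earlier hardness result for (1) or (2) with a strictly concave utility, and of no classification.

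Hardness of an expectation does not by itself give hardness of a penalty, because the weights $y$ are chosen by the maximization and are not part of the input. After the preliminaries of §2, this fact is exploited in §3: optimal weights never reach losses at which marginal utility is very large. In §4 we show how to force the weights to lie near prescribed values, and then read an expected utility off either penalty. The two lower bounds follow in §5 and §6. The classification is assembled in §7.

## 2. PRELIMINARIES ON UTILITIES AND COMPUTATION

A *utility* is a $C^2$ function on $(a,\infty)$ with $u'>0$, $u''<0$, $u(0)=0$ and $u'(0)=1$. Here $a$ is $-\infty$ or a negative rational, and we put $u=-\infty$ outside the domain. Write

$$R(t)=\int_0^t r=-\log u'(t),\qquad d(t)=\begin{cases}t-a,&a>-\infty,\\1+|t|,&a=-\infty.\end{cases}$$

When $a=-\infty$, write also $G(x)=\log u'(-x)$ for $x\ge0$.

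Let $\mathcal U$ be the class of utilities such that, for some $\kappa>0$,

$$d(t)r(t)\ge\kappa\qquad(t>a).\tag{3}$$

Integration gives

$$|R(t)|\ge\kappa\,|\log(d(t)/d(0))|.\tag{4}$$

Hence $u'$ ranges over $(0,\infty)$, and

$$u(x)\le\epsilon x+d(0)\,\epsilon^{-1/\kappa}\qquad(x\ge0,\ \epsilon>0).\tag{5}$$

**Definition 1.** A utility $u\in\mathcal U$ is *regular* if $r$ can be evaluated at rational points, to any requested number of bits, in polynomial time, and the following holds for some rational $\theta\in(0,\frac12]$. For each $t>a$, the function $r$ extends holomorphically to the closed disc $\mathcal D_t$ with center $t$ and radius $\theta d(t)$, and

$$\theta d(t)|r(\zeta)|\le1+|R(t)|\qquad(\zeta\in\mathcal D_t).\tag{6}$$

For regular $u$ and $\zeta\in\mathcal D_t$ it follows that

$$|R(\zeta)-R(t)|\le1+|R(t)|,\qquad |u'(\zeta)|\le e\max(1,u'(t))^2.\tag{7}$$

We call $r$ *semialgebraic* if its graph is a Boolean combination of polynomial inequalities with rational coefficients. Such a function is analytic outside a finite set of algebraic numbers. By the Newton–Puiseux theorem, it has a convergent expansion in fractional powers on each side of every point, and at both ends of its domain.

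The utility is always fixed, and constants in $O(\cdot)$ may depend on it. The *degrees* of our polynomial time bounds depend only on the degree of the bound for evaluating $r$. A semialgebraic $r$ is evaluated in cubic time, by bisection on a fixed quantifier-free formula for the relation $r(t)\le s$. In that case all degrees are absolute constants.

**Lemma 1.** *Let $r$ be semialgebraic and let $u'$ range over $(0,\infty)$. Then $u\in\mathcal U$. If $r$ is analytic, then $u$ is regular.*

*Proof:* At each end of the domain, $d\cdot r\sim c\,d^\gamma$ with $c>0$. If this tended to zero, $R$ would be bounded at that end. This proves (3). If it tends to infinity, it is asymptotic to $|\gamma||R|$. Hence $d\cdot r=O(1+|R|)$ throughout.

For small $\theta$ and $t$ near an end, the Puiseux expansion extends $r$ to $\mathcal D_t$ with $|r(\zeta)|=O(r(t))$. If $r$ is analytic, compactness gives the same for the remaining $t$. Decreasing $\theta$ yields (6). □

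**Lemma 2.** *(a) If $u$ is regular, then $R(t)$, $u'(t)$ and $u(t)$ can be computed within $2^{-L}$ in time polynomial in $L$, the length of $t$, and $\log\max(1,u'(t))$.*

*(b) If $r$ is semialgebraic, they can be computed in polynomial time on each fixed compact subinterval of $(a,\infty)$.*

*Proof:* Suppose a function is holomorphic and bounded by $B$ on a disc of radius $3h$. Take an interval of length at most $h$ that ends at the center. By Cauchy's estimate, interpolation at $k$ equally spaced points of this interval has error at most $B2^{-k}$. Errors in the nodal values are magnified by at most $k^{O(k)}$. So the integral over the interval is obtained from $O(L+\log(2+B)+\log(2+h))$ values of polynomial precision.

For (a), move from $0$ to $t$ by steps $s\mapsto s\pm\theta d(s)/3$. The number of steps is linear in the length of $t$, and $1+|R|$ at most doubles at each step. Thus (6) and (7) bound $r$ and $u'$ on the discs as required. Integrate $r$, exponentiate, and integrate again.

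For (b), use intervals that shrink geometrically toward each singular point, and omit a neighborhood of length $O(2^{-L})$. Near such a point, $r$ and $u'$ extend boundedly to discs whose radius is half the distance to it. □

We now fix the computational problems. Each $b_i$ is given by a finite list of rational values with positive rational probabilities, and $\underline b_i$ is its least value. An integer $L$ is given in unary, and $N$ is the total input length. All data are rational. We must compute within $2^{-L}$:

- (I) $P_u(z)$, for given $z>\underline b$;
- (II) $\Pi_u(z)$, for given $z>\underline b$;
- (III) $\inf_{x\in Q}\{c^Tx+\Pi_u(Ax)\}$, for given $c$, $A$, a polytope $Q$ described by inequalities, and a point $\hat x\in Q$ with $A\hat x>\underline b$;
- (IV) $w(y)$, for given $y\ge0$.

Problem (II) is a special case of (III). Algorithms are deterministic, and hardness refers to polynomial-time Turing reductions. Two known facts will be used.

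**Fact A.** *Let $f$ be continuous and concave on a full-dimensional rational polytope, with a known bound $|f|\le B$, $B\ge2$. Given an oracle for approximate values of $f$, its maximum can be found within $2^{-L}$ in time polynomial in $L$, $\log B$ and the length of the polytope's description.*

This is the reduction of weak optimization to weak membership (Grötschel, Lovász and Schrijver [1988], §4.3), applied to the truncated hypograph.

An instance of size $n$ of the problem (SUM) consists of at most $n$ positive integers $\alpha_i$ with sum at most $2^n$, a target $0\le\alpha_0\le2^n$, and an integer $\nu$. Every subset with sum $\alpha_0$ is promised to have $\nu$ elements. The task is to find the number $\mathcal N$ of such subsets.

**Fact B.** *(SUM) is #P-hard. Under ETH there is an absolute $\varepsilon_0>0$ such that it cannot be solved in time $O(2^{\varepsilon_0n})$.*

For the first statement, encode bipartite perfect matchings (Valiant [1979]) as subset sums in a large base. ETH says that, for some $\epsilon>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\epsilon n})$. The second statement follows from the sparsification lemma of Impagliazzo, Paturi and Zane [2001] and the usual reduction to subset sum, which then gives $O(n)$ numbers of $O(n)$ bits. The promise is enforced, for each $\nu$ in turn, by adding a large number to every item and $\nu$ times that number to the target.

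## 3. AN ALGORITHM FOR REGULAR UTILITIES

In this section we translate $b$ and $z$ so that $\underline b=0$. This leaves the penalties unchanged and changes $w$ by a known linear function. Put $p=\Pr(b=0)\ge2^{-N}$, and let $\bar b\ge1$ bound all values of the $b_i$. For $y\ge0$,

$$w(y)=\max_t\{Eu(t+y^Tb)-t\}.$$

The maximizer satisfies $Eu'(t+y^Tb)=1$, and therefore

$$t\le0,\qquad u'(t)\le1/p.\tag{8}$$

**Proposition 1.** *For $u\in\mathcal U$, problem (III) reduces to (IV) in polynomial time.*

*Proof:* Let $g(x)$ be the translated constraint function. Since $Q$ is compact, the minimax theorem shows that the required value is

$$\sup_{y\ge0}\{w(y)+h(y)\},\qquad h(y)=\min_{x\in Q}\{c^Tx-y^Tg(x)\}.$$

The function $h$ is evaluated by linear programming. Put $2\epsilon=\min_i g_i(\hat x)$. By (4), (5) and (8),

$$w(y)+h(y)\le c^T\hat x-\epsilon\|y\|_1+d(0)\big[p^{-1/\kappa}+(\bar b/\epsilon)^{1/\kappa}\big].$$

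Comparison with $y=0$ confines $y$ to a box whose description has polynomial length. Apply Fact A. □

Let $u$ be regular. Put $d_*(t)=\inf_{s\ge t}d(s)$, which equals $t-a$ or $1+\max(t,0)$. Define a rational grid by

$$t_0=0,\qquad t_{i+1}=t_i+\theta d_*(t_i)/3\qquad(i\in\mathbb Z),$$

and call the intervals $[t_i,t_{i+1}]$ *cells*. The grid is geometric, except on the negative axis when $a=-\infty$, where it is uniform. The next lemma matches moments within cells, as in the recombination method of Litterer and Lyons [2012].

**Lemma 3.** *Let $[\tau,T]$ contain $0$ and consist of at most $M$ cells, with $|R(\tau)|\le M$. Let $X=t+X_1+\dots+X_m\le T$, where $t\ge\tau$ and the $X_j$ are independent, nonnegative and finitely valued, with rational data. Then $Eu(X)$ can be computed within $2^{-L}$ in time polynomial in $M$, $L$ and the length of the data.*

*Proof:* By (7), $|u|\le B=2^{O(M)}$ on all discs $\mathcal D_s$ with $s\in[\tau,T]$. Put

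$$f_j(s)=Eu(s+X_{j+1}+\dots+X_m).$$

Suppose the cell $[t_i,t_{i+1}]\subset[\tau,T]$ contains a possible value of $t+X_1+\dots+X_j$. Every value $x$ of the remaining sum then satisfies $t_i+x\in[\tau,T]$ and $d(t_i+x)\ge d_*(t_i)$. Hence $f_j$ is holomorphic and bounded by $B$ on the disc of radius $\theta d_*(t_i)$ about $t_i$. On the cell, it is within $B2^{-k}$ of its Taylor polynomial of degree $k$.

Let $\mu_0$ be the unit mass at $t$, and obtain $\mu_j$ from $\mu_{j-1}$ in three steps.

1. Convolve with the law of $X_j$, and assign each atom to a cell of $[\tau,T]$ containing it.
2. In each cell, keep at most $k+1$ of the atoms, with nonnegative weights that preserve the moments of orders $0,\dots,k$. A basic feasible solution of the moment equations does this.
3. Round the weights down to multiples of $2^{-k}$.

Every atom remains a possible partial sum, so all numbers have polynomial length. Step 1 turns $\int f_{j-1}\,d\mu_{j-1}$ into an equal integral of $f_j$. Steps 2 and 3 change that integral by at most $2B2^{-k}$ and $M(k+1)B2^{-k}$. Thus

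$$\Big|Eu(X)-\int u\,d\mu_m\Big|\le m\,[2+M(k+1)]\,B\,2^{-k}.$$

Take $k=O(L+M+\log m)$ and evaluate the last integral by Lemma 2. □

**Theorem 1.** *Let $u$ be regular. If $a>-\infty$, problems (I)–(IV) are solvable in time polynomial in $N$. If $a=-\infty$, they are solvable in time polynomial in $N+G^{-1}(C_0N)$, where $C_0$ is an absolute constant.*

*Proof:* By Proposition 1 it suffices to treat (I) and (IV). Put $\rho=\max(1,\bar b/\min_i z_i)$ for (I), and $\rho=1$ for (IV). Choose a positive integer $N_1=O(N)$ with $e^{N_1}\ge\rho/p$.

Scan $t_{-1},t_{-2},\dots$, computing $-R$ within $\frac12$. Stop at the first point $\tau$ where the computed value is at least $N_1+\frac12$. At the preceding point $-R<N_1+1$, so (7) gives

$$N_1\le-R(\tau)\le2N_1+3.$$

The number of cells scanned is $O(N)$ if $a>-\infty$, by (4). It is $O(1+G^{-1}(N_1+1))$ otherwise. An interval $[0,T]$ meets only $O(\log(2+T))$ cells. So Lemma 3 evaluates the expected utilities below within the stated time.

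For (IV), condition (8) confines $t$ to $[\tau,0]$, and Fact A applies.

For (I), let $X=y^T(b-z)$ and $t=-y^Tz$. Then $X\le\rho|t|$, and $X=t$ with probability at least $p$. If $a<t\le\tau$, the derivative of $Eu(X)$ along the ray through $y$ is

$$E[Xu'(X)]\le|t|\,(\rho-p\,u'(t))\le0.$$

We may therefore restrict $y$ to the simplex $\{y\ge0:\ y^Tz\le|\tau|\}$, and Fact A gives $u(P_u(z))$.

With $T=\max(1,\rho|\tau|)$, this value lies in $[0,(1-p)u(T)]$. By concavity, $u^{-1}$ has Lipschitz constant at most $2T/(p\,u(1))$ on $[0,(1-p/2)u(T)]$. Bisection now gives $P_u(z)$. □

## 4. EXPECTED UTILITY RECOVERED FROM THE PENALTY

We use the following consequence of Taylor's formula.

(∗) Let a concave function have gradient of dual norm at most $g$ at a point. Suppose its Hessian is at most $-\mu\|\cdot\|^2$ on a ball of radius greater than $2g/\mu$ about that point. Then its global maximum is attained within distance $2g/\mu$, and exceeds its value at the point by at most $g^2/(2\mu)$.

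**Lemma 4.** *Let $u\in\mathcal U$ be computable in polynomial time on $[0,1]$. Let rationals $v_1,\dots,v_n$ and a sufficiently large integer $\Lambda\ge n$ be given, with $v_i\ge1/\Lambda$ and $\sum v_i\le\Lambda$. Suppose that*

$$J=\Big[-\sum v_i-\Lambda^{-1},\ \Lambda^{-1}\Big]\subset(a,\infty),$$

*and that $u'\le\Lambda$ and $\Lambda^{-1}\le|u''|\le\Lambda$ on $J$. Let rationals $0<\delta\le\Lambda^{-40}$ and $\pi_i$ be given, with $|\pi_i-u'(-v_i)|\le\delta$. Let $B_i$ be independent Bernoulli variables of mean $\delta$.*

*For each of problems (I) and (II), there are a function $X$ of $(B_1,\dots,B_n)$ and a number $\lambda$ with*

$$\Big|X+\sum v_iB_i\Big|\le\delta^{1/4},\qquad|\lambda-1|\le\delta^{1/4},\tag{9}$$

*such that an oracle for that problem allows*

$$\psi(s)=Eu(X+\lambda s)-Eu(X)$$

*to be computed within $2^{-L}$ at any rational $s\ge0$. The time is polynomial in $L$ and the length of the data, and only two-point right-hand sides are queried.*

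*Proof:* **Step 1: fixing the multipliers.** Take $b_i=-B_i$ and $z_i=-\delta\pi_i$. For $\xi=(y,\eta)$ put

$$X_\xi=\sum y_i(\delta\pi_i-B_i)-\eta,\qquad\Phi(\xi)=\eta+Eu(X_\xi).$$

The supremum of $\Phi$ over $y\ge0$ and all $\eta$ is $\Pi_u(z)$. With $\eta$ fixed at $0$, it is $u(P_u(z))$. We treat the two cases together, omitting the coordinate $\eta$ for problem (I). Call the supremum $V_0$.

Let $\mathcal B$ be the Euclidean ball of radius $\Lambda^{-3}$ about $\xi^0=(v,0)$. On $\mathcal B$ we have $y>0$ and $|X_\xi+\sum v_iB_i|\le1/(2\Lambda)$. Define $\|\xi\|^2=\delta|y|^2+\eta^2$. For every $\xi$,

$$EX_\xi^2=\delta(1-\delta)|y|^2+\Big(\delta\sum y_i(\pi_i-1)-\eta\Big)^2\ge\delta(1-\delta-\delta\Lambda^3)|y|^2+\tfrac12\eta^2\ge\tfrac12\|\xi\|^2.$$

Hence the Hessian of $\Phi$ on $\mathcal B$ is at most $-\|\cdot\|^2/(2\Lambda)$.

Any given collection of the $B_j$ vanishes with probability at least $1-n\delta$. Therefore

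$$Eu'(X_{\xi^0})=1+O(\delta\Lambda^3),\qquad E[u'(X_{\xi^0})\mid B_i=1]=u'(-v_i)+O(\delta\Lambda^3).$$

At $\xi^0$ we thus have $\partial_\eta\Phi=O(\delta\Lambda^3)$ and

$$\partial_{y_i}\Phi=\delta\big\{\pi_iEu'(X_{\xi^0})-E[u'(X_{\xi^0})\mid B_i=1]\big\}=O(\delta^2\Lambda^4).$$

The gradient has dual norm $O(\delta\Lambda^5)$. By (∗), a maximizer $\xi^*$ satisfies $\|\xi^*-\xi^0\|=O(\delta\Lambda^6)$. Its Euclidean distance from $\xi^0$ is $O(\sqrt\delta\,\Lambda^6)$, so it lies in the concentric half of $\mathcal B$.

Put $X=X_{\xi^*}$ and $\lambda=1/Eu'(X)$. Both left-hand sides in (9) are $O(\sqrt\delta\,\Lambda^8)$, which proves (9).

**Step 2: one more constraint.** Let $\pi\in(0,1]$ be rational and put $\Omega=\Lambda/\pi$. Below, $C$ denotes constants that depend only on $u$. Add an independent Bernoulli right-hand side $b_*$ of mean $\varepsilon$, with $z_*=\varepsilon\pi$. If $s\ge0$ is its multiplier, the objective becomes

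$$\Phi_s(\xi)=\eta+Eu\big(X_\xi+s(b_*-\varepsilon\pi)\big).$$

Call its supremum over $(\xi,s)$ $V_\varepsilon$, and put

$$h_\pi(s)=Eu(X+s)-Eu(X)-\pi s/\lambda.$$

By (5) with $\epsilon=\pi/4$, there is $\bar s=\Omega^C$ with $h_\pi(\bar s)\le-1$.

Let $0\le s\le\bar s$ and $\varepsilon\le\delta\Omega^{-C'}$, with $C'$ large enough. On the event $b_*=0$, the argument of $u$ stays in $J$ for $\xi\in\mathcal B$. On the other event it stays where $u'\le\Lambda$. Conditioning on $b_*$ and using $\nabla\Phi(\xi^*)=0$, we obtain

$$\Phi_s(\xi^*)=V_0+\varepsilon h_\pi(s)+O(\varepsilon^2\Omega^C),\qquad|\nabla\Phi_s(\xi^*)|=O(\varepsilon\Omega^C).$$

The event $b_*=0$ alone makes the Hessian of $\Phi_s$ at most $-(\delta/4\Lambda)I$ on $\mathcal B$. By (∗) in the Euclidean norm,

$$\sup_\xi\Phi_s(\xi)=V_0+\varepsilon h_\pi(s)+O(\varepsilon^2\Omega^C/\delta).$$

The left side is concave in $s$, equals $V_0$ at $s=0$, and is less than $V_0$ at $\bar s$. So values $s>\bar s$ can be ignored, and

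$$\frac{V_\varepsilon-V_0}{\varepsilon}=H(\pi)+O(\varepsilon\Omega^C/\delta),\qquad H(\pi)=\max_{s\ge0}h_\pi(s).$$

Two oracle calls therefore give $H(\pi)$ to any accuracy. For problem (I), both penalty values lie in $[0,1]$ when $\varepsilon$ is this small, and we apply $u$ to them.

**Step 3: inversion.** We have $H(\pi)=\max_{s\ge0}\{\psi(s)-\pi s\}$. The function $\psi$ is concave, with $0<\psi'\le1$ on $[0,\infty)$. Hence

$$\psi(s)=\min_{0<\pi\le1}\{H(\pi)+\pi s\}.$$

The function $H$ is convex and nonincreasing, with $0\le H(\pi)\le(\Lambda/\pi)^C$. Restricting $\pi$ to $[\pi_0,1]$ raises the minimum by at most $\pi_0s$. Take $\pi_0=2^{-L-1}/(1+s)$ and apply Fact A. □

The pair $(X,\lambda)$ is known only approximately, but it is the same for all $s$. A difference operator that annihilates polynomials in $s$ therefore continues to do so exactly.

## 5. THE CASE OF SLOWLY GROWING MARGINAL UTILITY

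We construct an operator that detects $u$ near the origin and nearly annihilates its distant translates. Fix a positive integer $K$ with $u'(K)\le u(1)/4$. For $k\ge1$, take the central difference weights $c_j=\binom{2k}{k+j}\big/\binom{2k}{k}$, which also occur in Richardson extrapolation, and define

$$\Delta F=\sum_{j=-k}^k(-1)^jc_j\,\big[F(Kj^2+1)-F(Kj^2)\big].$$

**Lemma 5.** *(a) $\Delta u\ge u(1)/2$.*

*(b) If $F'$ is within $\epsilon$ of a polynomial of degree less than $k$ on $[0,Kk^2+1]$, then $|\Delta F|\le(2k+1)\epsilon$.*

*Proof:* For $F=u$, the terms with $j=1,\dots,k$ alternate in sign and decrease in size. So $\Delta u\ge u(1)-2u'(K)$, which gives (a).

If $F$ is a polynomial of degree at most $k$, the bracket is a polynomial in $j$ of degree at most $2k-2$. Then $\Delta F=0$, being a difference of order $2k$. Since $0<c_j\le1$, (b) follows. □

**Theorem 2.** *Let $u$ be regular with $a=-\infty$. Let $\Gamma(n)$ be an integer, computable in time polynomial in $n$, with*

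$$n+G(4^n+1)\le\Gamma(n)=O(2^{n/3}).$$

*Given an oracle for any one of (I)–(IV), instances of (SUM) of size $n$ can be solved in time polynomial in $\Gamma(n)$.*

*Proof:* By Proposition 1 we may assume that the oracle solves (I) or (II). We may also assume that $n$ is large. Put $D=2^n$ and $v_i=D\alpha_i$. On $[-4^n-1,1]$, Cauchy's estimate together with (7) and (3) gives

$$u'\le e^\Gamma,\qquad \frac{\kappa u'(1)}{4^n+2}\le|u''|\le\frac{e^{1+2\Gamma}}{\theta}.$$

So Lemma 4 applies with $\Lambda=2^{C\Gamma}\ge4^n$ and $\delta=\Lambda^{-40}$. The numbers $\pi_i$ are supplied by Lemma 2.

Let $Z=\alpha_0-\sum\alpha_iB_i$. All solutions have $\nu$ elements, so they have the same known probability $\omega\ge\delta^n$. Thus $\Pr(Z=0)=\mathcal N\omega$. Choose $k=O(n\Gamma)$ such that

$$(2k+1)\,e^{1+2\Gamma}\,2^{2-k}\le4^{-n}\delta^n.\tag{10}$$

Since $\Gamma=O(2^{n/3})$, we have $Kk^2+1\le\theta D/4$ for large $n$.

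Put $Y=X+\lambda D\alpha_0$. By (9), $|Y-DZ|\le(1+4^n)\delta^{1/4}$. With the oracle we can compute

$$\Sigma=\Delta\psi(D\alpha_0+\cdot)=E\big[\Delta u(Y+\lambda\,\cdot)\big].$$

Suppose $Z\ne0$. Then $d(Y)\ge D$ and $Y\ge-4^n-1$. By (7), $|u'|\le e^{1+2\Gamma}$ on the disc of radius $\theta D$ about $Y$. The points $Y+\lambda x$ with $0\le x\le Kk^2+1$ lie in the concentric disc of half that radius. Taylor's theorem, Lemma 5(b) and (10) give

$$|\Delta u(Y+\lambda\,\cdot)|\le4^{-n}\omega.$$

Suppose $Z=0$. Then each node $Y+\lambda x$ is within $3\Lambda\delta^{1/4}$ of $x$. The weights of $\Delta$ have total size at most $4k+2\le\Lambda$, so

$$|\Delta u(Y+\lambda\,\cdot)-\Delta u|\le3\Lambda^3\delta^{1/4}\le4^{-n}.$$

Since $\mathcal N\le2^n$ and $\Delta u\ge u(1)/2$, it follows that

$$\frac{\Sigma}{\omega\,\Delta u}=\mathcal N+O(2^{-n}).$$

We compute $\Sigma$ and $\Delta u$ to $O(n\Gamma)$ bits and round the quotient. □

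## 6. THE CASE OF A SINGULAR POINT

A single point at which $r$ is not analytic has the same effect, however many derivatives exist there.

**Theorem 3.** *Let $u\in\mathcal U$, and let $r$ be semialgebraic but not analytic. Then (I)–(IV) are #P-hard.*

*Proof:* Let $t_*$ be a singular point. Integration and exponentiation preserve convergent Puiseux series with nonnegative exponents. So, for some integer $q$,

$$u(t_*\pm x)=\sum_{i\ge0}c_i^\pm x^{i/q}\qquad(x\ge0\text{ small}).$$

Since $u$ is not analytic at $t_*$, there is a least exponent $\sigma$ at which these two series fail to come from one ordinary power series. Thus

$$u(t_*+x)=p_*(x)+\varphi(x)+O(|x|^{\sigma+1/q}),\qquad\varphi(x)=c^+x_+^\sigma+c^-(-x)_+^\sigma.$$

Here $p_*$ is a polynomial of degree less than $\sigma$, and $\varphi$ is not a polynomial.

Take an instance of (SUM) of large size $n$, and put

$$l=\lceil\sigma\rceil+3,\qquad k=4l(n+2),\qquad h=2^{-k^3},\qquad\delta=h^{4l}.$$

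In this proof, $\Delta$ denotes the $k$-th difference with step $h$, on the following nodes.

- If $\sigma$ is an integer, then $\varphi$ is a monomial plus $c\,x_+^\sigma$ with $c\ne0$. Use the nodes $(1-k)h,\dots,0,h$. Then $|\Delta\varphi|=|c|h^\sigma$.
- Otherwise use $h,\dots,(k+1)h$ if $c^+\ne0$, and their negatives if $c^+=0$. The product $|\sigma(\sigma-1)\cdots(\sigma-k+1)|$ is bounded away from zero. The mean value theorem for differences gives $|\Delta\varphi|\ge c\,(k+1)^{-k}h^\sigma$ with a constant $c>0$.

The remainder term contributes $O(2^k(k+1)^{\sigma+1}h^{\sigma+1/q})$. Hence, for large $n$,

$$|\Delta u(t_*+\cdot)|\ge h^{l-2}.\tag{11}$$

Fix a rational $v_0$ such that $a<-v_0<\min(t_*,0)$ and $u$ is analytic at $t_*+v_0$. Put $D=4^{-n}$ and $v_i=D\alpha_i$ for $i\ge1$. Apply Lemma 4 to $v_0,v_1,\dots$, with $\Lambda=4^n$. Its hypotheses hold because $J$ stays in a fixed compact subinterval of the domain, where Lemma 2(b) applies.

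Let $Z=\alpha_0-\sum_{i\ge1}\alpha_iB_i$. The event $\mathcal E=\{B_0=1,\ Z=0\}$ has probability $\mathcal N\omega$, with a known $\omega\ge\delta^{n+1}$. Choose a rational $s$ within $h^l$ of $t_*+v_0+D\alpha_0$, and put $Y=X+\lambda s$. By (9),

$$Y=t_*+v_0(1-B_0)+DZ+O(h^l).$$

Since $t_*+v_0>0$, an oracle for (I) or (II) lets us compute

$$\Sigma=\Delta\psi(s+\cdot)=E\big[\Delta u(Y+\lambda\,\cdot)\big].$$

On $\mathcal E$, the integrand is $\Delta u(t_*+\cdot)+O(2^kh^l)$. By (11), its relative error is $O(h)$.

Off $\mathcal E$, either $Y$ is within $O(2^{-n})$ of $t_*+v_0$, or $D/2\le|Y-t_*|\le2^{1-n}$. In both cases $u$ is holomorphic and uniformly bounded on the disc of radius $D/4$ about $Y$. By Taylor's theorem, the integrand is

$$O\big(2^k(8(k+1)h/D)^k\big)=2^{O(k^2)}h^k.$$

For large $n$, its absolute value is thus at most $h^{k-1}\le h\,\omega\,h^{l-2}$. Consequently

$$\frac{\Sigma}{\omega\,\Delta u(t_*+\cdot)}=\mathcal N+O(2^nh).$$

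An accuracy of $O(n^4)$ bits determines $\mathcal N$. Fact B and Proposition 1 complete the proof. □

## 7. COMPLEXITY RESULTS FOR INDEPENDENT RIGHT-HAND SIDES

The preceding bounds meet for semialgebraic risk aversion.

**Theorem 4.** *Let $u$ be a utility such that $u'$ ranges over $(0,\infty)$ and $r$ is semialgebraic. Problems (I)–(IV) are solvable in polynomial time if*

*(i) $r$ is analytic on $(a,\infty)$, and*

*(ii) $a>-\infty$, or $|t|r(t)\to\infty$ as $t\to-\infty$.*

*Otherwise each of them is #P-hard, even for two-point right-hand sides.*

*Proof:* By Lemma 1, $u\in\mathcal U$. If (i) fails, apply Theorem 3. If (i) holds, then $u$ is regular, and Theorem 1 settles the case $a>-\infty$.

Let $a=-\infty$. Then $r(t)\sim c|t|^{\beta-1}$ at $-\infty$, where $\beta$ is rational, and $\beta\ge0$ by (3). Condition (ii) says that $\beta>0$. In that case $G^{-1}(C_0N)=O(N^{1/\beta})$, and Theorem 1 applies. If $\beta=0$, then $G(x)=O(\log x)$ at infinity, and Theorem 2 applies with $\Gamma(n)=Cn$. □

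The next result shows that the dependence on $\beta$ in our algorithm is optimal up to a constant factor in the exponent.

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $u$ be as in Theorem 4, with $a=-\infty$, $r$ analytic, and $r(t)\sim c|t|^{\beta-1}$ at $-\infty$, where $0<\beta\le1$.*

*(a) Problems (I)–(IV) are solvable in time $O(N^{c_2/\beta})$.*

*(b) Under ETH, if one of them is solvable in time $O(N^\chi)$ with $\chi\ge1$, then $\chi\ge c_1/\beta$.*

*Proof:* The degrees in Theorems 1 and 2 are absolute here, as noted in §2. Part (a) follows at once.

For (b), take $c_1\le1/6$, so that only $\beta\le1/6$ needs proof. Theorem 2 applies with $\Gamma(n)=C\,2^{\lceil2\beta n\rceil}$. Substituting the supposed algorithm for the oracle solves (SUM) in time $O(2^{C_1\beta\chi n})$, with $C_1$ absolute. Fact B gives $\chi\ge\varepsilon_0/(C_1\beta)$. □

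**Example 1.** For rational $\beta\in[0,1]$, let

$$r(t)=2(1+t^2)^{(\beta-1)/2}.$$

These utilities are analytic and satisfy assumptions A1 and A2 of Ben-Tal and Teboulle. The value $\beta=1$ gives an exponential utility. As $\beta$ decreases, the best exponent grows like $1/\beta$ under ETH. At $\beta=0$ we reach the #P-hard utility displayed in §1, which belongs to the SAHARA family of Chen, Pelsser and Vellekoop [2011].

**Example 2.** Theorem 4 gives polynomial time for the logarithmic and power utilities $r(t)=1/(c+c't)$ with positive rational $c,c'$. Now take, on $(-1,\infty)$,

$$\frac1{r(t)}=1+t-\frac{t_+^2}{2(1+t)}.$$

This utility is $C^3$ and equals $\log(1+t)$ for $t\le0$. The function $1/r$ is increasing and concave, so it meets the concavity criterion in Theorem 1 of Ben-Tal and Teboulle. Both of its penalties are nevertheless #P-hard. So are the penalties for $r(t)=1+\epsilon(1-t^2)_+^j$, with any rational $\epsilon>0$ and integer $j\ge1$. This last risk aversion is arbitrarily close to a constant.

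**Example 3.** Without semialgebraicity, intermediate complexities occur. Let

$$r(t)=(1+t^2)^{-1/2}\exp\sqrt{\log(2+t^2)}.$$

For small $\theta$ we have $|r(\zeta)|=O(r(t))$ on $\mathcal D_t$. Integration between $t/2$ and $t$ gives $d\cdot r=O(1+|R|)$. So $u$ is regular, and $\log G(x)=\Theta(\sqrt{\log x})$.

Theorem 1 gives time $N^{O(\log N)}$. Theorem 2, with $\Gamma(n)=2^{C\lceil\sqrt n\rceil}$, excludes time $N^{o(\log N)}$ under ETH. Under that hypothesis, the penalties of this utility are neither computable in polynomial time nor #P-hard.

**Remark.** The lower bounds concern accuracy $2^{-L}$ with $L$ part of the input, and do not exclude efficient methods of low accuracy. For $P_u$, the upper bound concerns evaluation of the penalty. We make no algorithmic claim about minimizing $g_0(x)+P_u(g(x))$.
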